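# A Short Proof of the EMD Performance Bound in Federated Learning With Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Ma, Mao, and Chen bound the accuracy loss of federated learning (FL) by an inverse function of the weighted earth mover's distance (EMD) of the selected devices, under smoothness and Lipschitz assumptions and a condition on the learning rate. The standard proof of such bounds restarts a centralized process in every round and carries the reciprocal of the loss across the restarts. We instead compare FL with one centralized run. This gives a stronger bound that is affine in the EMD, and the inverse bound follows from $1+\gamma\le 1/(1-\gamma)$. The theorem's three constants are specified in a supplement that was not available to us, so we define them explicitly under two conventions. When they come from a centralized process independent of FL, as the article describes them, our proof needs no convexity, although one constant may then grow exponentially with the number of steps. When they come from restarted processes, as in earlier work, we prove the bound for convex local losses with one further argument. An example shows that convexity cannot simply be dropped in the second case.**

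***Index Terms*—Convergence analysis, data heterogeneity, earth mover's distance, federated learning.**

## I. Introduction

### A. Background and Motivations

In federated learning (FL), devices take several gradient steps on their own data, and a server then averages the resulting models [4]. When the devices have different label distributions, this average departs from the model that centralized training would produce. The earth mover's distance (EMD) between label distributions controls the size of the departure [3].

Zhang et al. [1, Theorem 1] turn this into a bound on the accuracy loss, on which they base their coalition formation and selection framework. Their bound can be written as $U/(1-\gamma)$. Here $U$ is a convergence rate of centralized gradient descent, and $\gamma$ is proportional to the weighted EMD. Their condition on the learning rate says that $\gamma<1$.

Bounds of this shape go back to Wang et al. [2], whose proof starts a new centralized run in each round. The reciprocal of the loss grows along each run and may drop at each aggregation. The inverse function arises when the drops are subtracted from the gains. This suggests our first question.

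**Key Question 1:** Can the bound be proved without following the loss from round to round?

The constants in [2] are measured along the restarted runs. A proof that uses a single run could therefore lose strength, which leads to our second question.

**Key Question 2:** Does one comparison still suffice when the constants are defined by restarts?

### B. Contributions

Our main observation is that the learning-rate condition already makes the error accumulated over the *whole* training process at most $\gamma U$. It is therefore enough to compare the losses once, at the end. All our bounds use the smoothness and Lipschitz assumptions and the learning-rate condition of [1].

- *Proof by One Comparison:* With constants taken from one centralized run, we bound the accuracy loss by $(1+\gamma)U\le U/(1-\gamma)$, without convexity (Theorem 1). The proof consists of one scalar recursion, the textbook rate of gradient descent, and one line of algebra. The drift constant $G$ is the one obtained by iterating the estimate of [3], doubled in a case that [3] does not cover. It may grow exponentially with the number of steps.
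- *Convex Losses:* For convex local losses, the exponential growth and the doubling both disappear, and the loss is less than $U$ (Corollary 1).
- *Restarted Constants:* For convex local losses and constants defined by restarts, the same comparison gives $(\frac12+\gamma)U$ (Theorem 2). With these constants, the inverse bound can fail for nonconvex losses (Proposition 1).

The article [1] describes its constants $\phi,\epsilon,G$ as depending on a centralized process that is independent of FL, and defers their formulas to an online appendix. We could not consult that appendix. Definition 2 below follows the article's description, and Definition 3 follows [2] and [3]. We cannot confirm that either agrees verbatim with the appendix. For the same reason, we compare our proof with those in [2] and [3].

Section II reviews earlier work. Section III states the model and the main result, Section IV treats convex losses, and Section V concludes. The appendices contain all proofs.

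## II. Related Work

### A. Inverse Bounds for FL

The closest result is [2, Lemma 2], which assumes convex $\beta$-smooth Lipschitz losses and a learning rate at most $1/\beta$. Its proof bounds the drift of each device from a restarted centralized run, and then the drift of the average. It next derives a recursion for the reciprocal loss within each run. Finally, it joins the runs using lower bounds on both the centralized and the federated losses. Shi et al. extend this analysis to random device scheduling [5], and Li et al. apply the lemma to groups of clients [6]. Our argument has no joining step and never takes the reciprocal of a federated loss.

### B. Weight Divergence and EMD

Zhao et al. bound the distance between federated and centralized models in terms of the EMD [3, Proposition 3.1], and [1] names this estimate as its starting point. Their proof assumes that the devices' pooled label distribution equals the population distribution. Lucchetti and Völp give recent one-round estimates of a similar kind [7]. The tracking estimate in Appendix A is essentially that of [3]. We reprove it by a single recursion that runs through all rounds, and we allow the two distributions to differ.

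### C. Nonexpansive Gradient Steps

Hardt et al. compare two gradient trajectories by adding up perturbations under nonexpansive steps [8]. Malinovsky et al. analyze local methods as averages of nonexpansive operators [9]. Khaled et al. prove additive bounds for local gradient descent with a smaller learning rate and a different measure of heterogeneity [10]. We borrow the nonexpansive viewpoint, and the facts we use about centralized gradient descent are classical [11]. Our contribution is the reduction of the inverse bound to an additive one through the inequality $\epsilon\le U$, including a proof of that inequality under restarts.

## III. Federated Learning Under Data Heterogeneity

We first describe the model of [1], and then state the performance bound and our strengthening of it.

### A. Federated Learning

The server selects a set $\mathcal S$ of devices. Device $k\in\mathcal S$ has $n_k$ samples, weight $q_k=n_k/\sum_{j\in\mathcal S}n_j$, and label distribution $p_k$ on $\{1,\dots,C\}$. Let $\ell_i(w)$ be the expected cross-entropy loss of the model $w\in\mathbb R^d$ on class $i$. The local and global losses are

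$$F_k=\sum_{i=1}^C p_k(i)\,\ell_i,\qquad F=\sum_{k\in\mathcal S}q_kF_k=\sum_{i=1}^C\bar p(i)\,\ell_i,$$

where $\bar p=\sum_kq_kp_k$ is the pooled distribution. Let $w^*$ minimize $F$. The accuracy loss of a model $w$ is $\Delta(w)=F(w)-F(w^*)$.

**Definition 1 (Weighted EMD [1]):** Given a population distribution $p$, the weighted EMD of the selected devices is

$$D_{\mathcal S}=\sum_{k\in\mathcal S}q_k\|p_k-p\|_1 .$$

For a learning rate $\eta>0$, the local and centralized gradient steps are

$$P_kw=w-\eta\nabla F_k(w),\qquad Pw=w-\eta\nabla F(w)=\sum_kq_kP_kw.$$

Powers of these maps denote iteration. As in [1, (5)–(6)], the gradients are exact. Training starts at $w_0$ and runs for $M\ge1$ rounds of $T\ge2$ local steps:

$$w_m=\sum_kq_kP_k^Tw_{m-1},\qquad m=1,\dots,M. \tag{1}$$

The centralized process is $z_t=P^tw_0$ for $0\le t\le N$, where $N=MT$.

### B. Performance Bound

**Assumption 1 ([1]):** For every device $k$ and label $i$:

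- $F_k$ is $\beta$-smooth, that is, $\nabla F_k$ is $\beta$-Lipschitz.
- $F_k$ is $L$-Lipschitz.
- $\nabla\ell_i$ is $\lambda_i$-Lipschitz.

By averaging, $F$ is also $\beta$-smooth and $L$-Lipschitz. We write

$$g(w)=\max_i\|\nabla\ell_i(w)\|,\qquad \lambda=\max_{k\in\mathcal S}\sum_ip_k(i)\lambda_i,\qquad c=\eta\Big(1-\frac{\beta\eta}2\Big).$$

Theorem 1 of [1] asserts that, under Assumption 1, the condition

$$\eta<\frac2\beta\Big(1-\frac{LGD_{\mathcal S}}{(T-1)\phi\epsilon^2}\Big) \tag{2}$$

implies

$$\Delta(w_M)\le\frac1{M\eta\big(\phi(T-1)(1-\frac{\beta\eta}2)-\frac{LG}{\epsilon^2}D_{\mathcal S}\big)}. \tag{3}$$

Here $\phi,\epsilon>0$ and $G\ge0$, so (2) gives $\eta<2/\beta$ and $c>0$. Set

$$U=\frac1{M(T-1)c\phi},\qquad \gamma=\frac{\eta LGD_{\mathcal S}}{(T-1)c\phi\epsilon^2}.$$

Then (2) gives $0\le\gamma<1$, the right side of (3) equals $U/(1-\gamma)$, and

$$M\eta LGD_{\mathcal S}=\frac{\gamma\epsilon^2}{U}. \tag{4}$$

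We now specify the constants. Let $a$ be a common Lipschitz constant of the maps $P_k$. Assumption 1 always allows $a=1+\eta\lambda$. Let $\kappa=1$ if $p=\bar p$, and $\kappa=2$ otherwise.

**Definition 2 (Independent Constants):** The constants $\phi,\epsilon>0$ and $G$ are any numbers such that $\|\nabla F(z_t)\|^2\ge\phi\,\Delta(z_t)^2$ for all $t<N$, $\epsilon\le\Delta(z_N)$, and

$$G\ge\frac\kappa M\sum_{\substack{0\le t<N\\ T\nmid t+1}}a^{N-1-t}g(z_t). \tag{5}$$

No federated iterate occurs in this definition. Such constants exist whenever the centralized run does not land exactly on a stationary point. For $p=\bar p$ and $a=1+\eta\lambda$, the right side of (5) is the constant obtained by iterating [3, Proposition 3.1], with the devices' growth factors replaced by their maximum.

**Theorem 1:** Suppose that Assumption 1 holds and that $\phi,\epsilon,G$ satisfy Definition 2 and (2). Then

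$$\Delta(w_M)\le(1+\gamma)\,\Delta(z_N)\le(1+\gamma)\,U\le\frac U{1-\gamma}. \tag{6}$$

In particular, (3) holds.

*Proof:* See Appendix A. □

*Main Idea:* The final federated loss exceeds the centralized loss by at most the quantity in (4). Gradient descent achieves $\Delta(z_N)\le U$, so $\epsilon\le U$, and the excess is at most $\gamma\epsilon$.

Theorem 1 also shows that the pole of (3) does not reflect the behavior of FL. Throughout the range (2), the federated loss is less than twice the centralized loss.

## IV. Performance Bound for Convex Losses

For convex losses, $\phi$ can be expressed through distances to $w^*$. We treat the independent process first and the restarted processes second. Both cases use the following standard facts.

**Lemma 1:** Suppose that every $F_k$ is convex and $\beta$-smooth, and that $0<\eta<2/\beta$. Then $P$ and all $P_k$ are $1$-Lipschitz, and for every $x$ and $n\ge1$,

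$$\|P^nx-w^*\|^2+2cn\,\Delta(P^nx)\le\|x-w^*\|^2. \tag{7}$$

*Proof:* See Appendix B. □

### A. Analysis When the Centralized Process Is Independent

Lemma 1 allows $a=1$. The factor $2$ in (7) also absorbs $\kappa$.

**Corollary 1:** Suppose that Assumption 1 holds and every $F_k$ is convex. Let $0<\epsilon\le\Delta(z_N)$, $\phi=\|w_0-w^*\|^{-2}$, and $G\ge(T-1)\max_{t<N}g(z_t)$. If (2) holds, then

$$\Delta(w_M)\le\tfrac12(1+\gamma)U<U.$$

*Proof:* See Appendix B. □

With these constants, (3) therefore remains true even after its EMD term is deleted. Heterogeneity enters only through the hypothesis (2).

### B. Analysis When the Centralized Process Is Restarted

We next measure the constants along centralized runs started from each global model.

**Definition 3 (Restarted Constants):** The constants $\phi,\epsilon>0$ and $G$ are any numbers such that, for $0\le m<M$,

$$\phi\,\|Pw_m-w^*\|^2\le1,\qquad \epsilon\le\Delta(P^Tw_m),\qquad G\ge\sum_{j=1}^{T-1}(1+j\eta\lambda)\,g(P^{T-1-j}w_m).$$

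For convex losses, this definition admits the constants of the earlier literature:

- The choice $\phi=\min_{m<M}\|w_m-w^*\|^{-2}$ of [2] is allowed, because $P$ is $1$-Lipschitz and fixes $w^*$.
- The condition on $\epsilon$ is condition 3 of [2, Lemma 2]. We do not need its condition 4, which is $\epsilon\le\Delta(w_M)$.
- The one-round constant of [3], again with the largest growth factor, has weights $(1+\eta\lambda)^j\ge1+j\eta\lambda$. Its maximum over the rounds is thus an admissible $G$.

**Theorem 2:** Suppose that Assumption 1 holds, every $F_k$ is convex, and $\phi,\epsilon,G$ satisfy Definition 3 and (2). Then, whether or not $p=\bar p$, we have $\epsilon<U$ and

$$\Delta(w_M)\le\big(\tfrac12+\gamma\big)U\le\frac U{1-\gamma}.$$

In particular, (3) holds.

*Proof:* See Appendix C. □

The inequality $\epsilon<U$ is no longer immediate, because $\epsilon$ does not refer to the run $(z_t)$. We prove it by showing that each round makes net progress toward $w^*$, while the total progress is limited by the initial distance. This extra step makes the saving in length smaller than for Theorem 1. The proof uses no reciprocal recursion at all, and its bound stays below $3U/2$.

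Finally, a constant $\phi$ defined by distances requires more than Assumption 1.

**Proposition 1:** There is a nonconvex instance that satisfies Assumption 1, Definition 3, and (2), but violates (3).

*Proof:* See Appendix D. □

This is why Definition 2, which does not assume convexity, specifies $\phi$ through gradients.

## V. Conclusion

We derived the inverse bound of [1] from an affine bound by comparing FL with a single centralized run. The argument needs only Assumption 1 and the learning-rate condition for the independent constants of Definition 2. It also covers the restarted constants of Definition 3 when the local losses are convex. For fixed constants the affine bounds increase with $D_{\mathcal S}$, so they support the same selection objective as [1], namely minimizing the weighted EMD. We have not treated stochastic gradients or device sets that change between rounds.

## Appendix A: Proof of Theorem 1

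*Step 1: Tracking.* Since $\|p-\bar p\|_1\le D_{\mathcal S}$, we have

$$\sum_kq_k\|p_k-\bar p\|_1\le D_{\mathcal S}+\|p-\bar p\|_1\le\kappa D_{\mathcal S}.$$

Also $P_kz-Pz=-\eta\sum_i(p_k(i)-\bar p(i))\nabla\ell_i(z)$ for every $z$. Hence $\sum_kq_k\|P_kz-Pz\|\le\kappa\eta D_{\mathcal S}\,g(z)$.

Let $x_{k,t}$ be the model held by device $k$ after step $t$, including the aggregation if $T\mid t$. Put $s_t=\sum_kq_k\|x_{k,t}-z_t\|$, so that $s_0=0$ and $s_N=\|w_M-z_N\|$. We have

$$x_{k,t+1}-z_{t+1}=\begin{cases}(P_kx_{k,t}-P_kz_t)+(P_kz_t-Pz_t),&T\nmid t+1,\\[2pt] \sum_jq_j(P_jx_{j,t}-P_jz_t),&T\mid t+1.\end{cases}$$

Taking norms and averaging gives

$$s_{t+1}\le a\,s_t+\kappa\eta D_{\mathcal S}\,g(z_t)\,\mathbb 1_{\{T\nmid t+1\}}. \tag{8}$$

Iterating (8) and using (5), we obtain $\|w_M-z_N\|\le M\eta GD_{\mathcal S}$.

*Step 2: The centralized rate.* This step is the classical argument of [11, Theorem 2.1.14]. A $\beta$-smooth function satisfies $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac\beta2\|y-x\|^2$ [11, Lemma 1.2.3]. Taking $y=Px$ gives

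$$\Delta(Px)\le\Delta(x)-c\|\nabla F(x)\|^2. \tag{9}$$

Thus $u_t=\Delta(z_t)$ is nonincreasing, $u_t\ge\epsilon>0$, and $u_t-u_{t+1}\ge c\phi u_t^2\ge c\phi u_tu_{t+1}$. Dividing by $u_tu_{t+1}$ and summing gives $1/u_N\ge Nc\phi$. Therefore $\epsilon\le\Delta(z_N)\le U$.

*Step 3: Comparison.* Since $F$ is $L$-Lipschitz, Steps 1 and 2 and (4) give

$$\Delta(w_M)\le\Delta(z_N)+\frac{\gamma\epsilon^2}U\le(1+\gamma)\Delta(z_N)\le(1+\gamma)U\le\frac U{1-\gamma}.\qquad\square$$

## Appendix B: Proofs of Lemma 1 and Corollary 1

*Proof of Lemma 1.* A convex $\beta$-smooth function $f$ on $\mathbb R^d$ satisfies

$$\|\nabla f(x)-\nabla f(y)\|^2\le\beta\langle\nabla f(x)-\nabla f(y),x-y\rangle$$

for all $x,y$ [11, Theorem 2.1.5]. For $Qx=x-\eta\nabla f(x)$, expanding the square therefore gives

$$\|Qx-Qy\|^2\le\|x-y\|^2-2c\,\langle\nabla f(x)-\nabla f(y),x-y\rangle\le\|x-y\|^2.$$

This proves the first claim. Now take $f=F$ and $y=w^*$. Convexity gives $\langle\nabla F(x),x-w^*\rangle\ge\Delta(x)$, so

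$$\|Px-w^*\|^2\le\|x-w^*\|^2-2c\,\Delta(x).$$

Sum this along $x,Px,\dots,P^{n-1}x$. By (9), each of the $n$ losses is at least $\Delta(P^nx)$, which proves (7). □

*Proof of Corollary 1.* Recursion (8) with $a=1$ and $\kappa\le2$ gives $\|w_M-z_N\|\le2M\eta GD_{\mathcal S}$. Inequality (7) with $x=w_0$ and $n=N$ gives $\epsilon\le\Delta(z_N)\le U/2$. By (4),

$$\Delta(w_M)\le\frac U2+\frac{2\gamma\epsilon^2}U\le\frac{(1+\gamma)U}2.\qquad\square$$

## Appendix C: Proof of Theorem 2

Put $h=\eta GD_{\mathcal S}$ and $R=\phi^{-1/2}$, so that $U=R^2/(M(T-1)c)$.

*Step 1: Tracking.* We claim that

$$\|w_{m+1}-P^Tw_m\|\le h\qquad(0\le m<M). \tag{10}$$

Apply (8) with $a=1$ to the single round that starts at $w_m$, counting time from the start of that round. The left side of (10) is then $s_T$. If $p=\bar p$, then $\kappa=1$ and (10) follows at once.

For general $p$, write $g_t=g(P^tw_m)$. Recursion (8) gives $s_t\le2\eta D_{\mathcal S}\sum_{i<t}g_i$ for $t<T$, and $s_T\le s_{T-1}$. Moreover,

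$$w_{m+1}-P^Tw_m=-\eta\sum_{t<T}\sum_kq_k\big(\nabla F_k(P_k^tw_m)-\nabla F_k(P^tw_m)\big).$$

Each $\nabla F_k$ is $\lambda$-Lipschitz, so $s_T\le\eta\lambda\sum_{t<T}s_t$. Averaging the two bounds on $s_T$ yields

$$s_T\le\eta D_{\mathcal S}\sum_{j=1}^{T-1}(1+j\eta\lambda)\,g_{T-1-j}\le h,$$

which is (10). Since $P^T$ is $1$-Lipschitz, the errors in (10) add up to $\|w_M-z_N\|\le Mh$.

*Step 2: The centralized rate.* Apply (7) with $x=Pw_0$ and $n=N-1\ge M(T-1)$. This gives $\Delta(z_N)\le U/2$.

*Step 3: The inequality $\epsilon<U$.* For $m<M$, let $r_m=\|Pw_m-w^*\|$ and $\rho_m=\|P^Tw_m-w^*\|$. The Lipschitz property of $F$, Lemma 1, and Definition 3 give

$$\epsilon/L\le\rho_m\le r_m\le R.$$

By (7) with $n=T-1$, we have $r_m^2-\rho_m^2\ge2c(T-1)\epsilon$. Dividing by $r_m+\rho_m\le2R$ gives

$$r_m-\rho_m\ge\frac{c(T-1)\epsilon}R=\frac{R\epsilon}{MU}.$$

For $m<M-1$, (10) gives $r_{m+1}\le\|w_{m+1}-w^*\|\le\rho_m+h$. Also $Mh<\epsilon^2/(LU)$, by (4) and $\gamma<1$. Summing over the rounds, we obtain

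$$\frac\epsilon L\le\rho_{M-1}\le R-\frac{R\epsilon}U+Mh<R-\frac\epsilon U\Big(R-\frac\epsilon L\Big).$$

This says that $(R-\epsilon/L)(1-\epsilon/U)>0$. The first factor is nonnegative, so $\epsilon<U$.

*Step 4: Comparison.* By Steps 1–3 and (4),

$$\Delta(w_M)\le\Delta(z_N)+LMh\le\frac U2+\frac{\gamma\epsilon^2}U\le\Big(\frac12+\gamma\Big)U\le\frac U{1-\gamma}.\qquad\square$$

## Appendix D: Proof of Proposition 1

Take two classes and a scalar model $w$ that predicts class 1 with probability $\frac12+\frac14\cos w$ on every input. Then

$$\ell_1(w)=-\log\big(\tfrac12+\tfrac14\cos w\big),\qquad \ell_2(w)=-\log\big(\tfrac12-\tfrac14\cos w\big).$$

Both functions are smooth and periodic, so Assumption 1 holds. Let $p_k=p=(1,0)$ for all $k$. Then $D_{\mathcal S}=0$, $F=\ell_1$, and we may take $w^*=0$. Condition (2) holds for any fixed $\eta\in(0,2/\beta)$.

Start at the stationary point $w_0=\pi$. Every iterate equals $\pi$ and has accuracy loss $\log3$. Definition 3 holds with $\phi=\pi^{-2}$, $\epsilon=\log3$, and any $G\ge0$. The right side of (3) is $\pi^2/(M(T-1)c)$, which is less than $\log3$ for large $M$. □
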